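# Beyond Rotated kd-trees: Exact Nearest Neighbors in O(d + log n) Time under a Weaker Condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The rotated kd-trees of Ram and Sinha index $n$ points of $\mathbb{R}^d$ in $O(n+d)$ words and route a query in $O(d\log d+\log n)$ time, with the failure bound of a randomized partition tree. We give an index of the same size that improves both time and accuracy. For a constant number of candidates, its worst-case query time is $O(d+\log n)$. It finds the exact nearest neighbor with probability tending to one once the other points are farther away by a factor of order $\sqrt{\log n/\log\log n}$. The earlier bound requires a factor of order $\log n\log\log n$. The general guarantee adapts to the distances around each query and needs no assumption on the data. We also exhibit inputs on which the index succeeds while a forest of randomized partition trees needs more than polylogarithmically many trees.

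## KEYWORDS

exact nearest neighbors; randomized indexing; product quantization; multi-probe search

## 1 MAKING ONE INDEX GO FURTHER

Given a set $S\subset\mathbb{R}^d$ of $n$ points, we want a small index that maps a query $q$ to a few candidates, one of which is its Euclidean nearest neighbor. A partition tree does this by returning the at most $n_0$ points in the leaf of $q$. Dasgupta and Sinha [12] bounded the failure probability of this search for the randomized partition tree (`RPTree`), whose routing time is $O(d\log n)$. Ram and Sinha [20, Theorems 2 and 3] state the same bound for kd-trees built after a fast random rotation, with routing time $O(d\log d+\log n)$. They leave faster search as future work and suggest the inverted multi-index [5] as a possible tool.

A tree risks losing the neighbor at each level, and these risks add up. We replace its splits with one random product quantizer, applied at a scale chosen separately for each point. A tree serves mainly to find that scale. With $T=d+n_0+\lceil\ln n\rceil$, our results are as follows.

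- An index of $O(n+d)$ words returns $O(n_0)$ candidates in worst-case time $O(T)$. It misses a neighbor with probability at most $\Psi/T$ whenever a new potential $\Psi$ is below an absolute constant (Theorem 1).
- The potential is at most a constant times the square of the earlier failure bound (Proposition 1). It can be small even when `RPTree` fails with probability tending to one (Proposition 2).
- The distance gap that the index needs has the best possible order among data-oblivious bucketing schemes (Proposition 3).

Section 2 covers earlier work and notation. Section 3 gives the index and its guarantee, Section 4 compares it with other schemes, and Section 5 lists its limitations.

## 2 NEAREST-NEIGHBOR SEARCH

Call $\gamma$ the *gap* of a query if its second neighbor is $\gamma$ times farther away than its first. Four lines of work bear on our result.

(i) *Trees.* Besides [12, 20], Panigrahy [19] analyzed kd-trees on planted queries. Bazzani and Dasgupta [6] recently showed that single-leaf search succeeds on uniform data with $n_0\ge 2^{O(d\log d)}$ and $n_0=\Omega(\log n)$.

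(ii) *Hashing and filtering.* Hashing on random lines [13] has exponent about $1/\gamma$, and ball carving [3] has exponent $1/\gamma^2+o(1)$. Probing several buckets saves space [18]. Filtering achieves space $n^{1+o(1)}$ and query time $n^{O(1/\gamma^2)+o(1)}$ for a known radius [4, 10]. For constant $\gamma$, these exponents are better than ours. The $n^{o(1)}$ factors, however, exceed the entire budget considered here.

(iii) *Adaptive search.* Hashing can adapt to the distances around a query [1, 11], using many tables. A global bound on the growth of balls permits exact search in time exponential in the growth dimension [16].

(iv) *Quantization.* Product quantizers [15] and the inverted multi-index [5] use learned codebooks and come without guarantees of this kind.

We borrow the bucket layout from [5], random product codes from [7], and periodic constructions in small dimension from [3]. Our scale search adapts z-fast tries [8] and range reduction from integer sorting [2]. The projection uses CountSketch [9] and "Four Russians" tables. The main new point is that a random product code can be analyzed with only a constant-factor loss per block. With $\Theta(\log\log(n+d))$ blocks, the total loss fits in the query budget and each block is small enough to tabulate.

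### 2.1 Potential functions for search

Throughout, the points of $S$ are distinct and $1\le n_0<n$. Let $r_m(x)$ be the $m$-th smallest distance from $x\in\mathbb{R}^d$ to a point of $S$. Dasgupta and Sinha [12, Theorem 7] bound the failure probability of `RPTree` by

$$F=\sum_{m}\Phi_m\ln\frac{2e}{\Phi_m},\qquad \Phi_m=\frac1m\sum_{i=2}^m\frac{r_1(q)}{r_i(q)},\tag{1}$$

where $m$ runs over $n,\frac34n,\dots,n_0$ and rounding is ignored. This is the guarantee invoked in [20]. We use it only as a benchmark.

Our potential is a maximum of squared ratios. For $p\in S$, put

$$\Psi(q,p)=\max_{n_0<m\le n}\frac{\|q-p\|^2}{r_m(q)^2}\left(1+\frac{\ln m}{\ln T}\right).\tag{2}$$

Define also

$$r(x)=r_{n_0+1}(x),\qquad \rho(x)=\min_{n_0<m\le n}r_m(x)\sqrt{\frac{\ln T}{\ln(Tm)}}.$$

Then $\Psi(q,p)=\|q-p\|^2/\rho(q)^2$. The functions $r_m$ and $\rho$ are 1-Lipschitz, and $0<r/T\le\rho\le r$.

**Table 1: Orders of cost, and sufficient conditions for constant success probability. Time and gap are for constant $n_0$. The last column is for growth dimension $d_0$ (Appendix A).**

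| Method | Routing time | Gap | Candidates |
|---|---|---|---|
| `RPTree` [12] | $d\log n$ | $\log n\log\log n$ | $O(d_0\log d_0)^{d_0}$ |
| Rotated kd-tree [20] | $d\log d+\log n$ | $\log n\log\log n$ | $O(d_0\log d_0)^{d_0}$ |
| Theorem 1 | $d+\log n$ | $\sqrt{1+\log n/\log T}$ | $2^{O(d_0)}$ |

### 2.2 Model and basic tools

Let $N=n+d$, so that $\ln N\le T\le2N$. We use a real RAM with floor and binary exponent operations, as is usual for quadtrees, and standard operations on $O(\log N)$-bit integers. A real number counts as one word. Only $O(\log N)$-bit integers are used for packing. Index sizes exclude $S$ itself, and queries are fixed independently of the index.

We may assume that $N$, and hence $T$, exceeds a large absolute constant. Otherwise the index returns all of $S$.

*Grids.* A random grid is the hierarchy of half-open dyadic cubes, translated uniformly in $[0,2^L)^d$. Here $L$ exceeds every level assigned to a data point. Write $C_\ell(x)$ for the cell of level $\ell$, that is, of side $2^\ell$, containing $x$. For $\ell\le L$, a union bound over coordinates gives

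$$\Pr[C_\ell(p)\ne C_\ell(q)]\le\sqrt d\,\|p-q\|/2^\ell.\tag{3}$$

*Dictionaries.* Our dictionaries have $O(n)$ keys, each an integer vector of length $O(T)$. The fingerprint of a key $z$ is $\langle\xi,z\rangle\bmod1$, where $\xi$ has independent uniform entries in $[0,1)$. For two distinct keys, the difference of their fingerprints is uniform modulo 1.

Redraw $\xi$ until the stored fingerprints differ in their first $3\lceil\log_2N\rceil$ bits. Use those bits to address a linear-size table with constant worst-case lookup time [14], and store the full fingerprint for comparison. Given its fingerprint, a lookup takes constant time and is correct with probability one.

## 3 RANDOM PROJECTION + MULTI-INDEX

We project to $B$ blocks of $b$ coordinates and probe all codewords of cost at most $t$, where

$$b=\left\lfloor\frac{\ln N}{4\ln\ln N}\right\rfloor,\quad B=\left\lfloor\frac{\ln\ln N}{80}\right\rfloor,\quad k=bB,\quad t=\left\lceil\frac{\ln T}5\right\rceil.$$

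For large $N$, these satisfy $b\ge2$, $\ \frac{\ln N}{400}\le k\le\frac{\ln N}{320}$, and $16B\le t<2^b$.

### 3.1 Random product codebooks

Independently for each block, draw a Poisson process on $[0,4)^b$ whose intensity is the reciprocal of the volume of the unit ball. Extend it with period 4 in each coordinate. A *codeword* is a tuple $z=(z_1,\dots,z_B)$ with one point from each of these codebooks.

For $y\in\mathbb{R}^k$, let $z(y)$ consist of the nearest codebook point to each block $y_i$. It is defined only if all $B$ distances are less than 2. For $u\in\mathbb{R}^k$, define the block costs and the *probe list* by

$$w_i=\left\lceil\max\left\{0,\tfrac b2\left(\|z_i-u_i\|^2-1\right)\right\}\right\rceil,\qquad \mathcal L(u)=\Big\{z:\sum_iw_i\le t\Big\}.$$

### 3.2 Local scales + multi-index

Give $x\in S$ the level $j(x)=\lfloor\log_2\rho(x)\rfloor$. Put $W=\lceil2\log_2T\rceil$, and let $j^+$ be the least multiple of $W$ that is at least $j+W$. Thus $T^2\le2^{j^+-j}\le4T^4$.

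Let $M:\mathbb{R}^d\to\mathbb{R}^k$ be the random linear map of Lemma 3, and let $o_j(x)$ be the lowest corner of $C_{j^+}(x)$. The preconditioner at level $j$ is

$$P_j(x)=20\sqrt{\frac{\ln T}{b}}\;2^{-j}M\big(x-o_j(x)\big).$$

A *locator*, constructed in Lemma 2, is a tree that returns one data point near the query. Its resolution is set by a parameter $\lambda$.

**Algorithm 1: Building one multi-index.**

1. Build a locator with $\lambda=T^2$, and store $r(x)$ for all $x\in S$.
2. Independently draw a grid, the map $M$, and the codebooks.
3. For each $x\in S$, with $j=j(x)$, put $x$ in the bucket $\big(j,C_{j^+}(x),z(P_j(x))\big)$ if this codeword is defined.

**Algorithm 2: Searching one multi-index.**

1. Obtain a point $a$ from the locator, and set $R=\|q-a\|+r(a)$.
2. For each integer $j$ with $R/(4T^4)\le2^j\le2R$, form a rounded version $u^j$ of $P_j(q)$. Probe the buckets $(j,C_{j^+}(q),z)$ for $z\in\mathcal L(u^j)$, making at most $\sqrt T$ probes per level.
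3. Stop early if $n_0$ points have been found. Return the points found.

A simpler component handles queries that are extremely close to a data point. A *leaf index* is a locator with $\lambda=1/T$, together with an ordering of $S$ in which the points of each cell of its grid are consecutive. It returns the located point and the $n_0$ points on either side of it.

The full index, `MIndex`, consists of a sufficiently large constant number of multi-indices and two leaf indices, all independent. Its candidate set $S_q$ is the union of their outputs.

### 3.3 Properties of the index

We prove the theorem first and the lemmas it uses afterwards.

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds for every $S$ and $n_0$. `MIndex` has size $O(n+d)$ and is built in expected polynomial time. It returns $O(n_0)$ candidates in worst-case time $O(d+n_0+\log n)$, and they can be scanned in time $O(dn_0)$. For every $q\in\mathbb{R}^d$ and $p\in S$ with $\Psi(q,p)\le c$,*

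$$\Pr[p\notin S_q]\le\frac{\Psi(q,p)}{T}.$$

**Proof.** The resource bounds follow from Lemmas 2 and 3. Write $\Psi=\Psi(q,p)$ and take $c\le1/16$. By the Lipschitz property, both $r(p)/r(q)$ and $\rho(p)/\rho(q)$ lie in $[1/2,3/2]$. In particular, $2^{j(p)}\ge\rho(q)/4$. We first show that one multi-index misses $p$ with probability $T^{-\Omega(1)}$.

*The correct level is searched.* By Lemma 2, except with probability $1/T$, the locator returns $a$ with $r(a)\le2r(p)$ and $\|q-a\|\le\sqrt d\,T^2r(p)$. Then $r(q)\le R\le T^3r(q)$, and therefore

$$\frac R{4T^4}\le\frac{\rho(q)}4\le2^{j(p)}\le2R.$$

By (3), $p$ and $q$ share a cell of level $j(p)^+$, except with probability $1/T$. By Lemma 3, except with probability $T^{-\Omega(1)}$,

$$\|M(q-p)\|\le D\|q-p\|,\qquad \|M(q-x)\|\ge\|q-x\|\quad\text{for all }x\in S,$$

and the rounding errors satisfy $\sqrt b\,\|u^j-P_j(q)\|\le1$. Fix a locator, grid and map with these properties. Only the codebooks remain random.

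*The bucket of $p$ is listed.* Let $j=j(p)$ and $\Delta=b\|u^j-P_j(p)\|^2$. The corners $o_j(p)$ and $o_j(q)$ agree, so

$$\sqrt\Delta\le80D\sqrt{\Psi\ln T}+1.$$

For a small enough constant $c$, this gives $\Delta\le t/8$. By Lemma 1(b), $z(P_j(p))$ is defined and belongs to $\mathcal L(u^j)$, except with probability $e^{-t/4}\le T^{-1/20}$. By Lemma 1(a) and Markov's inequality, this list exceeds the probe limit with probability at most $e^2T^{-1/10}$.

*No distant point is listed.* Rank $S$ by distance from $q$, breaking ties arbitrarily. Let $x$ have rank $m>n_0$, and let $j=j(x)$. Since $r_m(x)\le r_m(q)+\|q-x\|=2\|q-x\|$,

$$2^j\le\rho(x)\le2\|q-x\|\sqrt{\frac{\ln T}{\ln(Tm)}}.$$

The bucket of $x$ can be listed only if $x$ and $q$ share a cell of level $j^+$. In that case

$$\sqrt b\,\|u^j-P_j(x)\|\ge10\sqrt{\ln(Tm)}-1\ge8\sqrt{\ln(Tm)}.$$

By Lemma 1(c), the bucket is listed with probability at most $e^{t/4}(Tm)^{-2}$. The sum over $m>n_0$ is at most $1/T$. Outside these events, the listed buckets hold at most $n_0$ points in total, so stopping early cannot discard $p$.

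Add these probabilities and the probability of abandoning the construction in Lemma 3. One multi-index then misses $p$ with probability at most $T^{-\alpha}$, for an absolute constant $\alpha>0$.

*The leaf index.* With $\lambda=1/T$, the common cell in Lemma 2 has diameter at most $\sqrt d\,r(p)/T<r(p)$. It therefore contains at most $n_0$ points, and the leaf index returns $p$ whenever its locator succeeds. Its failure probability is at most

$$3\sqrt d\,T\,\frac{\|q-p\|}{r(p)}\le6T^{3/2}\sqrt\Psi\le T^2\sqrt\Psi.$$

Use $\lceil5/\alpha\rceil$ multi-indices. By independence, they and the two leaf indices all miss $p$ with probability at most $T^{-5}\cdot T^4\Psi=\Psi/T$. □

**Lemma 1 (Codebooks).** *Fix $u,y\in\mathbb{R}^k$ and let $\Delta=b\|u-y\|^2$. Let $E$ be the event that $z(y)$ is defined and lies in $\mathcal L(u)$. Then*

*(a) $\mathbb E|\mathcal L(u)|\le e^{2t}$;*

*(b) $\Pr[E^c]\le\exp(\Delta-3t/8)$;*

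*(c) $\Pr[E]\le\exp(t/4-\Delta/32)$.*

**Proof.** (a) In one block, the expected number of points of cost at most $w$ is $(1+2w/b)^{b/2}\le e^w$. By independence, each cost vector with sum at most $t$ contributes at most $e^t$ codewords in expectation. There are $\binom{t+B}B\le2^{t+B}\le e^t$ such vectors.

For the other parts, note that an open ball of radius 2 maps injectively to the torus $(\mathbb{R}/4\mathbb Z)^b$. We can thus couple codebook $i$ with a Poisson process on all of $\mathbb{R}^b$, so that they agree in this ball around $y_i$. Write the nearest point of that process as $y_i+\sigma_i\theta_i$. Then $V_i=\sigma_i^b$ is exponential with mean 1, and $\theta_i$ is an independent uniform unit vector. The codeword $z(y)$ is defined exactly when all $\sigma_i<2$. In that case, with $v=y-u$,

$$\tfrac b2(\|z_i-u_i\|^2-1)=\tfrac b2(\sigma_i^2-1)+b\sigma_i\langle\theta_i,v_i\rangle+\tfrac b2\|v_i\|^2.\tag{4}$$

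We use the standard bound $\mathbb Ee^{\langle\theta_i,x\rangle}\le e^{\|x\|^2/(2b)}$. We also use

$$\ln V_i\le\tfrac b2(\sigma_i^2-1)\le V_i,$$

which follows from $\ln s\le s-1$ and Bernoulli's inequality.

(b) Let $X_i=1+V_i+2b|\langle\theta_i,v_i\rangle|+\frac b2\|v_i\|^2$. If $\sum_iX_i\le t$, then every $V_i<2^b$, so $z(y)$ is defined. By (4), its costs satisfy $w_i\le X_i$, and $E$ holds. Moreover,

$$\mathbb Ee^{X_i/2}\le e^{1/2}\cdot2\cdot2e^{b\|v_i\|^2/2}\cdot e^{b\|v_i\|^2/4}\le7e^{b\|v_i\|^2}.$$

Markov's inequality gives $\Pr[E^c]\le7^Be^{\Delta-t/2}$, and $7^B\le e^{t/8}$.

(c) The cost $w_i$ is at least the quantity in (4). Averaging over $\theta_i$ first,

$$\mathbb E\big[\mathbf 1_{\sigma_i<2}\,e^{-w_i/8}\big]\le\mathbb E\big[V_i^{-1/8}\big]\,e^{b\|v_i\|^2/32}\,e^{-b\|v_i\|^2/16}\le2e^{-b\|v_i\|^2/32},$$

since $\mathbb EV_i^{-1/8}=\Gamma(7/8)<2$. Hence $\Pr[E]\le e^{t/8}2^Be^{-\Delta/32}$, and $2^B\le e^{t/8}$. □

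**Lemma 2 (Locator).** *Let $1/T\le\lambda\le T^2$ and $\ell(x)=\lfloor\log_2(\lambda r(x))\rfloor$. There is a structure of size $O(N)$, built on a random grid in expected polynomial time, that maps a query to a point $a\in S$ in worst-case time $O(T)$. Suppose $p\in S$ and $\|q-p\|\le r(q)/2$. Then, except with probability*

$$\frac{3\sqrt d\,\|q-p\|}{\lambda\,r(p)},$$

*we have $\ell(a)\le\ell(p)$, and $a,p,q$ share a cell of level $\ell(p)$.*

**Proof.** Put $\varepsilon=\|q-p\|/r(p)$.

*A rough estimate.* Draw a standard Gaussian vector $g$, repeating until

$$N^{-2}\|x-y\|\le|\langle g,x-y\rangle|\le N^2\|x-y\|\qquad\text{for all }x,y\in S.$$

One draw fails with probability at most $\binom n2(0.8N^{-2}+N^{-4})\le1/2$. This conditioning therefore at most doubles any probability. Store the projections in sorted order. In $O(T)$ time we can then find $\hat r(q)$, the $(n_0+1)$-th smallest value of $|\langle g,q-x\rangle|$ over $x\in S$.

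The estimate $\hat r(q)$ is within a factor $N^{12}$ of $r(p)$ if either of two events holds.

- Every $|\langle g,q-x\rangle|$ is within a factor $N^{11}$ of $\|q-x\|$. This fails with probability at most $4N^{-10}$.
- We have $|\langle g,q-p\rangle|\le r(p)/(2N^2)$. This suffices because $\hat r(p)$ is within a factor $N^2$ of $r(p)$ and $|\hat r(q)-\hat r(p)|\le|\langle g,q-p\rangle|$. By Chebyshev's inequality, it fails with probability at most $8N^4\varepsilon^2$.

The smaller of these bounds is at most their geometric mean, which is at most $6\varepsilon N^{-3}\le\varepsilon/\lambda$. By (3), $C_{\ell(p)}(q)\ne C_{\ell(p)}(p)$ with probability at most $2\sqrt d\,\varepsilon/\lambda$. Assume from now on that the estimate is valid and that these two cells agree.

*The tree.* Choose $I$ with $\log_2N\le2^I<2\log_2N$. Write $\lceil\ell\rceil_i$ for $\ell$ rounded up to a multiple of $2^i$. The *chain* of $x\in S$ consists of its cells at levels $\lceil\ell(x)\rceil_I,\dots,\lceil\ell(x)\rceil_0$, with repetitions removed. The chains form a forest. Its roots have levels divisible by $2^I$. If a level is an odd multiple of $2^i$ with $i<I$, then the parent is the enclosing cell $2^i$ levels higher.

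Call a node *explicit* if it is a root, ends a chain, or has at least two children. There are at most $3n$ explicit nodes. Each stores its level and one point whose chain passes through it. Roots are kept in a dictionary. A second dictionary holds the children of explicit nodes, keyed by the parent, the exponent $i$, and the position of the child within the parent. It returns the first explicit node at or below that child. Distinct children return distinct nodes, so both dictionaries have $O(n)$ keys.

*The search.* The estimate leaves $O(1)$ possible values for $\lceil\ell(p)\rceil_I$. Start at the lowest of these levels at which the cell of $q$ is a root. If there is none, return any point. Otherwise let $v$ be the current node, and for $i=I-1,\dots,0$ do the following.

1. Let $\ell=\lceil\operatorname{level}(v)\rceil_{i+1}$. For each coordinate of $q$, measured relative to the grid, we hold the binary digits in positions $\ell-1,\dots,\ell-2^{i+1}$ as one field.
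2. If $\operatorname{level}(v)=\ell$, look up the key formed by $v$, $i$ and the upper halves of the fields. On a hit, move $v$ to the node returned.
3. Keep the lower halves if now $\operatorname{level}(v)\le\ell-2^i$, and the upper halves otherwise.

A hit leads to a level in $(\ell-2^{i+1},\ell-2^i]$, so the invariant in step 1 is preserved. At the end, return the point stored at $v$.

The fields initially occupy $d$ words. In step 3, masks and shifts merge the surviving halves of each pair of words into one word, in a layout depending only on $d$ and $i$. The number of words halves in each round, up to rounding. The loop, including fingerprints, thus takes $O(d+I)$ time.

*Correctness.* Call a node *good* if it is contained in $C_{\ell(p)}(p)$. Descendants of good nodes are good, and the point stored at a good node has the required properties. The search starts either at the root of the chain of $p$, or at a root that contains $q$ and has level below $\ell(p)$. The latter is good.

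Suppose the search is at an explicit node of level $\ell$ on the chain of $p$, other than its last. Let the next chain level be $\ell-2^i$, so that $\ell(p)>\ell-2^{i+1}$. The search tests the cells of $q$ at all possible child levels, lowest level first. A hit at a level $\ell-2^{i'}$ with $i'>i$ is below level $\ell(p)$, and hence good. Otherwise the test at level $\ell-2^i$ is a hit, and the search advances to the next explicit node on the chain of $p$. That chain ends in a good node, so the search does too. □

**Lemma 3 (Implementation).** *There are an absolute constant $D$ and a random linear map $M:\mathbb{R}^d\to\mathbb{R}^k$ such that, for each fixed $v$,*

$$\Pr[\|Mv\|<\|v\|]\le2N^{-3},\qquad \Pr[\|Mv\|>D\|v\|]\le T^{-\Omega(1)}.$$

*With this map, Algorithm 1 uses $O(N)$ words and expected polynomial time. With probability $T^{-\Omega(1)}$ it abandons the construction, and that multi-index returns nothing. Otherwise Algorithm 2 takes worst-case time $O(T)$. Its vectors $u^j$ do not depend on the codebooks and satisfy $\|u^j-P_j(q)\|_\infty\le1/k$.*

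The proof is in Appendix B.

## 4 ANALYTICAL EVALUATIONS

### 4.1 New potential vs. earlier bound

**Proposition 1.** *If $n_0\ge2$ and $p$ is the nearest neighbor of $q$, then $\Psi(q,p)\le12F^2$.*

**Proof.** Fix $m>n_0$ and let $h=\max\{1,\ln(m/n_0)\}$. At least $h$ of the sizes $m'$ in (1) satisfy $m'\le m$. Each has $\Phi_{m'}\ge r_1(q)/(2r_m(q))$, so $F\ge h\,r_1(q)/(2r_m(q))$. Since $T\ge\max\{n_0,e\}$, we also have $1+\ln m/\ln T\le2+\ln(m/n_0)\le3h$. The $m$-th term in (2) is therefore at most $12F^2/h$. □

Thus `MIndex` fails with probability $O(F^2)$ on every input, and with probability at most $12F^2/T$ once $F$ is below a constant. Two independent trees would also square $F$. The larger gain is on queries that a small forest cannot answer.

### 4.2 Gap scaling with n

A query with gap $\gamma$ has $\Psi\le\gamma^{-2}(1+\ln n/\ln T)$, which gives the entry in Table 1. To compare actual success probabilities, consider the *planted instance*: $x_1,\dots,x_n,g$ are independent standard Gaussian vectors, and $q=x_1+g/\gamma$. The next result is an analogue, for random directions, of a bound of Panigrahy [19].

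**Proposition 2.** *Let $d=\lceil\ln^4n\rceil$, $n_0\le\sqrt n$ and $2\le\gamma\le\ln^{3/4}n$. On the planted instance, `RPTree` returns $x_1$ with probability at most $n^{-\Omega(1/\gamma)}$. The same holds for the kd-tree with a dense Gaussian rotation, `RR:KDTree` [20].*

**Proof.** Follow $x_1$ for $L=\lfloor(\ln n)/4\rfloor$ levels. Each split is at a fractile in $[1/4,3/4]$, so its cells have more than $\sqrt n$ points. In both trees, the directions on this path can be drawn in advance as independent Gaussian vectors.

Apply Gram–Schmidt to write direction $i$, after positive scaling, as $e_i+h_i$. Here the $e_i$ are orthonormal and $h_i\in\operatorname{span}(e_1,\dots,e_{i-1})$. By chi-squared tail bounds, two facts hold except with probability $O(1/n)$. First, all $\|h_i\|=O(\sqrt{\ln n/d})$. Second, the projections of $q$ and of all data points onto $\operatorname{span}(e_1,\dots,e_L)$ have norm $O(\sqrt{\ln n})$.

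Reveal the coordinates along $e_1,e_2,\dots$ in order, stopping if these bounds are violated. At level $i$, each projection is its fresh $e_i$-coordinate plus a known shift of size at most $\eta=O(1/\ln n)$. For large $n$, $\eta\le1/(4\gamma)$.

The split is at some order statistic of the cell. Let $\tau$ be the order statistic of the same rank among its points other than $x_1$. The normal quartiles lie in $(-0.7,0.7)$, so Chebyshev's inequality gives $|\tau|\le1$ with probability at least $1/2$. Given such a $\tau$, the event

$$\tau+\eta<\langle e_i,x_1\rangle<\tau+\eta+\frac1{2\gamma},\qquad\langle e_i,g\rangle\le-1$$

has probability $\Omega(1/\gamma)$. On this event the split is at $\tau$ and separates $q$ from $x_1$. The success probability is thus at most $(1-\Omega(1/\gamma))^L+O(1/n)$. □

On this instance, with probability $1-O(1/n)$, we have $\|q-x_1\|^2\le2d/\gamma^2$ and all other squared distances from $q$ exceed $d$. Take $\gamma=C\sqrt{\ln n/\ln\ln n}$ for a large constant $C$. Then `MIndex` with $n_0=1$ succeeds with probability $1-O(1/d)$. A forest of either kind needs $\exp(\Omega(\sqrt{\log n\log\log n}))$ trees to succeed with probability $1/2$.

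For the converse, a *data-oblivious scheme* is a countable family of pairs of sets $(U_i,Q_i)$ chosen independently of the data. Bucket $i$ stores $S\cap U_i$ and is probed when $q\in Q_i$. The following is the known hypercontractivity argument (see [4, 10]), written out for growing $\gamma$.

**Proposition 3.** *On the planted instance, suppose that three quantities each have expectation at most $T$: the number of copies of a point, the number of probes, and the number of entries other than $x_1$ in the probed buckets. If $x_1$ is found with probability at least $1/2$, then*

$$1+\gamma^2\ge\frac{\ln(n-1)}{4\ln(2T)}.$$

**Proof.** The correlation of $x_1$ and $q$ is $\beta=\gamma/\sqrt{1+\gamma^2}$. Put $\pi_i=\Pr[x_1\in U_i]\Pr[q\in Q_i]$. Gaussian hypercontractivity [17, Chapter 11] gives $\Pr[x_1\in U_i,\ q\in Q_i]\le\pi_i^{1/(1+\beta)}$. The assumptions give $\sum_i\pi_i\le T/(n-1)$ and, by Cauchy–Schwarz, $\sum_i\sqrt{\pi_i}\le T$.

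Let $\mu=(1-\beta)/(1+\beta)\ge1/(4(1+\gamma^2))$. Since $1/(1+\beta)=(1-\mu)/2+\mu$, Hölder's inequality bounds the success probability by $T(n-1)^{-\mu}$. For a random family, the same inequalities apply with an expectation in front of each sum. □

## 5 CONCLUDING REMARKS

An index of size $O(n+d)$ can route a query without the $\log d$ factor of [20], and it can succeed at less than the square root of the gap required there.

The result has limitations. It is asymptotic, and the constants in our proof are far too large for practice. The index is not a kd-tree, and it uses floors and word operations that the trees do not need. Construction computes all pairwise distances, whereas the trees are built in near-linear time. Proposition 3 covers only data-oblivious schemes and is not a lower bound for all data structures. Near-linear construction with the same guarantee remains open.

## A CHOICE OF $n_0$

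Suppose the distances around $q$ satisfy $r_m(q)\ge\frac12r_K(q)(m/K)^{1/d_0}$ for all $m\ge K$. We call $d_0\ge1$ the growth dimension at $q$. Take $n_0\ge KC^{d_0}$, where $C=\sqrt{8/c}$. Then $\ln T\ge\ln n_0\ge d_0$.

Let $p$ be one of the $K$ nearest neighbors, and write $m=n_0e^{sd_0}$ with $s>0$. The $m$-th term in (2) is at most $4C^{-2}e^{-2s}(2+s)\le c$. By Theorem 1 and a union bound, all $K$ neighbors are returned except with probability $Kc/T\le C^{-d_0}$.

Thus $K2^{O(d_0)}$ candidates suffice. For data drawn from a doubling measure, the `RPTree` guarantee [12, Theorem 10] needs $K\cdot O(d_0K\log(d_0K))^{d_0}$ candidates.

## B IMPLEMENTATION DETAILS

**Proof of Lemma 3.** Call $T$ *large* if $T\ge\ln^8N$, and *small* otherwise.

*The map.* Let $G$ have $k$ rows and independent $\mathcal N(0,D_0^2/k)$ entries. The lower tail of $\chi_k^2/k$ at $\delta<1$, and its upper tail at $\delta>1$, are at most $(\delta e^{1-\delta})^{k/2}$. Since $k\ge\ln N/400$, a large enough constant $D_0$ gives

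$$\Pr[\|Gv\|<\|v\|]\le N^{-3},\qquad\Pr[\|Gv\|>2D_0\|v\|]\le e^{-k/2}=T^{-\Omega(1)}.$$

For small $T$, take $M=G$.

For large $T$, cut $v$ into chunks $v_i$ of $s=\lceil\ln N/\ln T\rceil$ coordinates, padding with zeros. A *sketch* multiplies each chunk by an independent random sign and adds it to one of $H=\lceil T^{1/4}\rceil$ accumulators in $\mathbb{R}^s$, chosen independently and uniformly. For a unit vector $v$, the squared norm of a sketch has mean 1 and variance

$$\frac2H\sum_{i\ne i'}\langle v_i,v_{i'}\rangle^2\le\frac2H.$$

It is therefore below $1/2$ with probability at most $8/H$.

Let $A$ concatenate $30s$ independent sketches, scaled by $2/\sqrt{30s}$. If $\|Av\|<1$, then at least half of the sketches have squared norm below $1/2$. This has probability at most

$$2^{30s}(8/H)^{15s}=(32/H)^{15s}\le T^{-3s}\le N^{-3}.$$

Also, $\|Av\|^2$ has mean 4 and variance at most $32/H$, so it exceeds 5 with probability at most $32/H$. Take $M=GA$ and $D=2\sqrt5D_0$. The output dimension of $A$ is $30s^2H=O(\sqrt T)$. This proves the two tail bounds.

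*Applying the map.* Abandon the construction if $\|G\|_F>T^2$. By Markov's inequality, this has probability $O(T^{-3})$. Otherwise $\|M\|\le T^{O(1)}$, because $\|A\|\le2\sqrt d$. For $x\in[0,1)^d$, fixed-point numbers of $O(\log T)$ bits then suffice to compute $Mx$ to within $T^{-7}$ in each coordinate. We do this in $O(T)$ time as follows.

- For large $T$, a rounded chunk fits in $O(1)$ words, with room for carries. Pack the chunks once, and keep separate accumulators for the two signs. One sketch costs $O(d/s+H)$ word operations. Computing and unpacking all sketches costs $O(d+\sqrt T)$. Multiplication by $G$ costs $O(k\sqrt T)=O(T)$.
- For small $T$, split the input into groups of $h=\lceil\sqrt{\ln N}\rceil$ coordinates. A rounded group has $T^{O(h)}=N^{o(1)}$ possible values. For each group and value, tabulate its rounded contribution to $Mx$, with a fixed offset that makes the entries nonnegative. These $k$ entries fit in $O(\log T)$ words. Adding the contributions, unpacking and removing the offsets costs $O(d+\lceil d/h\rceil\log T+k)=O(T)$.

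Storage is $O(N)$ in both cases.

Algorithm 2 examines $O(\log T)$ consecutive levels, so it meets only $O(1)$ values of $j^+$. For each value, compute the contribution of $C_{j^+}(q)$ to the fingerprint. Also compute an approximation $\tilde y$ of $M\big(2^{-j^+}(q-o_j(q))\big)$ as above, with $O(\log T)$ bits per entry. Define $u^j$ by rounding

$$20\sqrt{\frac{\ln T}b}\;2^{j^+-j}\,\tilde y$$

to $k^{-1}\mathbb Z^k$. The numerical error and the rounding error are each at most $1/(2k)$ per coordinate.

*Codebook tables.* Name a codebook point by its index within $[0,4)^b$ and its integer period vector. For each block and each point of $k^{-1}\mathbb Z^b\cap[0,4)^b$, list the codebook points of cost at most $t$. Store their costs and their contributions to the fingerprint, sorted by cost. There are $(4k)^b\le N^{1/4}$ lists per block, each of expected length at most $e^t=O(N^{1/5})$. Abandon the construction if their total length exceeds $N$, which has probability $O(N^{-1/2})$.

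Write a block of $u^j$ as $u'+4\nu$, with $u'\in[0,4)^b$ and $\nu\in\mathbb Z^b$. Its list is the list of $u'$ translated by $4\nu$. Fingerprints are linear, so the translation adds one common term to all of them. Both this term and the table address of $u'$ are sums of contributions from individual coordinates.

For large $T$, compute these sums directly, in total time $O(k\log T)=O(T)$. For small $T$, pack each block of $\tilde y$ into pieces of at most $h$ coordinates. Tabulate both contributions of a piece as functions of its position, its value and $j^+-j$. These tables have size $N^{o(1)}$, and a level then costs $O(k/h+B)=O(\sqrt T)$.

*Probing.* Enumerate $\mathcal L(u^j)$ depth first over the blocks. Reject a partial choice if its cost, plus the minimum costs of the remaining blocks, exceeds $t$. Every retained choice extends to a codeword, and the lists are sorted, so each probe takes $O(B)$ time. All probes together take $O(B\sqrt T\log T)=O(T)$ time, and reporting takes $O(n_0)$. Each point lies in at most one bucket, so the buckets use $O(n)$ words.

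*Construction time.* The radii $r(x)$ and $\rho(x)$ are obtained by sorting the pairwise distances. One period of a codebook has expected size at most $(2\sqrt b)^b\le N$. Each list is determined by a ball of radius $\sqrt{1+2t/b}=O(\sqrt{\log\log N})$, which meets $N^{o(1)}$ periods. All tables can therefore be filled by enumeration in expected polynomial time. □
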